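\documentclass[final,3p,fleqn,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\FD}{F^{\mathrm{DSO}}}
\newcommand{\FL}{F^{\mathrm{LP}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Exact conditions for the non-existence of queues\\
in system optimal departure patterns of heterogeneous commuters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This study determines when a dynamic system optimal (DSO) state of heterogeneous commuters is free of queues. First, for rooted trees with arbitrary capacities, we define an explicit index $\xi$ from the capacities, the values of time and the differences between schedule delay cost functions. We prove that no optimal state has a queue if $\xi<1$. Identical commuters have $\xi=0$, so this contains the theorem of Sakai, Satsukawa and Akamatsu. The threshold is exact on every tree that satisfies their capacity condition strictly: if $\xi>1$, then for some demand a state with a queue is cheaper than all queue-free states. Excluding queues multiplies the optimal cost by at most $\max\{1,\xi\}$, and this factor is tight. Next, we allow route choice. For convex schedule delay costs, queues can be excluded without loss in all acyclic single-destination networks if and only if the sum of the schedule delay cost and the value of time multiplied by the arrival time is, up to constants, the same nondecreasing function for all commuters.
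\end{abstract}

\begin{keyword}
\textit{departure time pattern, heterogeneous commuters, bottleneck model, dynamic system optimal assignment, route choice}
\end{keyword}
\end{frontmatter}

\section{Introduction}
A planner who controls departure times at the single bottleneck of \citet{Vickrey} never lets a queue form, since commuters could reach the destination at the same times by leaving home later. \citet{SSA} extended this fact to rooted trees under two assumptions: commuters are identical, and the capacity of each link is at least the total capacity of the links that feed it. They asked whether the result survives with heterogeneous commuters and multiple routes and, if it does not, under what conditions it holds. The question matters because analyses of corridor networks take a queue-free linear programming (LP) problem as the description of the dynamic system optimal (DSO) state \citep{Fu,SASa,SASb}.

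The other closely related positive results concern a single commodity. \citet{FS} showed that minimum cost flows over time need no storage at intermediate nodes, and \citet{MBP} constructed free-flow optima in a single-destination traffic model. \citet{FO} obtained optimal flows without waiting for identical commuters with one origin and one destination, provided that earliness is not costlier than travel time. With several commodities, storage can help \citep[see][]{GS}. That fact does not answer the question above, since a planner can hold and release stored flow at will, whereas a bottleneck queue must discharge at capacity and in order of arrival.

In this paper, we give exact conditions in both settings. For trees, we remove both assumptions of \citet{SSA} and prove the non-existence of queues below an explicit level of heterogeneity. Above this level a queue can be useful: local commuters who queue at a wide link hold back commuters from a narrow link, who are then released faster than the narrow link could deliver them. For networks with route choice, we characterize the preferences for which queues are never needed. With a common value of time, any difference in the shape of the schedule delay costs makes a queue useful in some network.

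Sections 2 and 3 present the model and the DSO problem. Section 4 treats trees, and Section 5 treats networks with route choice. Section 6 summarizes the results and their limits.

\section{Model settings}
Consider a finite acyclic directed network, possibly with parallel links, in which the destination $0$ can be reached from every node. The other nodes are origins and form the set $\mathcal N$. Each link $e$ has a free-flow travel time $d_e\ge0$ and ends in a bottleneck of capacity $\mu_e\in(0,\infty)$. Each bottleneck is a first-in-first-out (FIFO) point queue.

There are finitely many commuter \textit{types}. Type $k$ has a value of time $\alpha_k>0$ and a schedule delay cost function $c_k:\mathbb R\to\mathbb R_+$, which is Borel measurable and locally bounded. A commuter of this type who departs at time $s$ and arrives at time $t$ bears the cost
\begin{align}
c_k(t)+\alpha_k(t-s).\label{eq:trip}
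\end{align}
We call $c_k$ \textit{coercive} if $c_k(t)\to\infty$ as $|t|\to\infty$. The standard example, with $u^+=\max\{u,0\}$, is
\begin{align}
c_k(t)=\beta_k(t_k-t)^++\gamma_k(t-t_k)^+,\qquad \beta_k,\gamma_k>0.\label{eq:abg}
\end{align}

A \textit{group} $g=(i,k)$ consists of the type-$k$ commuters at origin $i$. Its demand is $Q_g\ge0$, and we write $\alpha_g=\alpha_k$ and $c_g=c_k$. For a vector $y$ indexed by groups, $|y|$ is the sum of its components. An overdot denotes a time derivative. Integrals without limits are over $\mathbb R$, and statements about rates hold almost everywhere.

\section{Dynamic system optimal assignment problem}
\subsection{Physical conditions}
A \textit{traffic state} assigns to each group, and to each route from its origin, a nonnegative, bounded, measurable departure rate with compact support. The rates of group $g$ have total integral $Q_g$. They determine all flows, link by link in topological order.

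Let $a_e(t)$ and $x_e(t)$ be the vectors of the rates at which the groups reach and leave bottleneck $e$. The vector $n_e(t)=\int_{-\infty}^t(a_e-x_e)\ge0$ describes the queue. The queueing condition is
\begin{align}
\begin{dcases}
|x_e(t)|=\mu_e&\text{if }|n_e(t)|>0,\\
|x_e(t)|=|a_e(t)|\le\mu_e&\text{if }|n_e(t)|=0.
\end{dcases}\label{eq:queue}
\end{align}
By FIFO, a commuter who reaches the bottleneck at time $s$ leaves it at time $s+|n_e(s)|/\mu_e$.

\subsection{Formulation of the problem}
The total system cost $F$ is the integral of \eqref{eq:trip} over all commuters. It consists of the schedule delay cost, the free-flow cost and the queueing cost
\begin{align}
W=\sum_e\sum_g\alpha_g\int n_{e,g}(t)\dd t.
\end{align}
Problem [DSO] is to minimize $F$ over all traffic states. We denote its infimum by $\FD$.

A state is \textit{queue-free} if $W=0$. Such a state is described by the destination arrival rates $q_{g,R}(t)$ of each group $g$ on each route $R$. Let $d_R$ be the free-flow time of $R$, and let $d_{R,e}$ be the part of it that follows bottleneck $e$. Restricting [DSO] to queue-free states gives
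\begin{align}
\text{[DSO-LP]}\qquad\min_{q\ge0}\quad&\sum_{g,R}\int\bigl(c_g(t)+\alpha_gd_R\bigr)q_{g,R}(t)\dd t\\
\text{s.t.}\quad&\sum_g\sum_{R\ni e}q_{g,R}(t+d_{R,e})\le\mu_e&&\forall e,\ \forall t,\label{eq:cap}\\
&\sum_R\int q_{g,R}(t)\dd t=Q_g&&\forall g.
\end{align}
Its infimum $\FL$ satisfies $\FD\le\FL$. If the inequality is strict, no queue-free state is system optimal.

We will verify optimality in [DSO-LP] by the usual price argument. Given bounded measurable prices $p_e(t)\ge0$ with compact support, define
\begin{align}
C^p_{g,R}(t)=c_g(t)+\alpha_gd_R+\sum_{e\in R}p_e(t-d_{R,e}).
\end{align}

\begin{lem}\label{lem:price}
A queue-free state solves [DSO-LP] if each group uses only pairs $(R,t)$ that minimize $C^p_{g,R}(t)$, and $|x_e(t)|=\mu_e$ whenever $p_e(t)>0$.
\end{lem}
\begin{proof}
Every queue-free state satisfies $F=\sum_{g,R}\int C^p_{g,R}q_{g,R}-\sum_e\int p_e|x_e|$. The given state minimizes the first sum and maximizes the second.
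\end{proof}

\section{There are no queues in tree networks below a sharp level of heterogeneity}
\subsection{Non-existence theorem}
Let the network be a tree directed toward $0$. The link leaving node $i$ is called link $i$, and $\mathcal B(i)$ is the set of children of $i$. Put $M_i=\sum_{j\in\mathcal B(i)}\mu_j$. The capacity assumption of \citet{SSA} is $M_i\le\mu_i$ for all $i\in\mathcal N$; we do not impose it. We assume that some origin has a child, since otherwise the network consists of independent single bottlenecks. Define the \textit{capacity margin} $\lambda$ and the \textit{heterogeneity index} $\xi\in[0,\infty]$ by
\begin{align}
\lambda=\min_{i\in\mathcal N:\ M_i>0}\frac{(\mu_i-M_i)^+}{M_i},\qquad
\xi=\max_{k,l}\ \sup_{s<t}\ \frac{(c_l-c_k)(t)-(c_l-c_k)(s)}{(\alpha_k+\lambda\alpha_l)(t-s)}.\label{eq:xi}
\end{align}

\begin{thm}[\textit{Non-existence theorem for heterogeneous commuters}]\label{thm:tree}\leavevmode
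\begin{enumerate}
\item[(i)] Let $\xi<\infty$. For every traffic state, with total cost $F$ and queueing cost $W$, there is a queue-free state that has the same total arrival rate at the destination and whose cost $F^*$ satisfies
\begin{align}
F^*\le F-(1-\xi)W.\label{eq:main}
\end{align}
Hence, for every demand, $\FD=\FL$ if $\xi\le1$, and \textit{no optimal solution to} [DSO] \textit{has a queue} if $\xi<1$.
\item[(ii)] Suppose that $M_i<\mu_i$ for all $i\in\mathcal N$ and that every $c_k$ is continuous and coercive. If $\xi>1$, then $\FD<\FL$ for some demand.
\end{enumerate}
\end{thm}

Only differences between the functions $c_k$ enter $\xi$, so their common part is unrestricted. A common schedule delay cost gives $\xi=0$ for all capacities and values of time. Since the total arrival rate is preserved, part (i) also holds when arrivals are confined to a given assignment period. It therefore contains the theorem of \citet{SSA}.

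As an example, take the costs \eqref{eq:abg} with common $\alpha,\beta,\gamma$ and at least two preferred arrival times. On a tree with $M_i<\mu_i$ for all $i$, the theorem says that $\FD=\FL$ for every demand if and only if
\begin{align}
(\beta+\gamma)\sum_{j\in\mathcal B(i)}\mu_j\le\alpha\mu_i\qquad\forall i\in\mathcal N.
\end{align}
The usual assumption $\beta<\alpha$ is thus insufficient. With $\beta=\alpha/2$ and $\gamma=2\alpha$, the condition already fails when a link of capacity $1$ feeds a link of capacity $2$.

\begin{cor}[\textit{Equivalent linear programming}]\label{cor:lp}
If $\xi<1$, then [DSO] and [DSO-LP] have the same optimal solutions. For continuous and coercive costs, $\FD=\FL$ holds for all trees, capacities and demands if and only if $c_l(t)-c_k(t)-\alpha_kt$ is nonincreasing for all $k,l$.
\end{cor}
\noindent The first statement follows from \eqref{eq:main}. The condition in the second means that $\xi\le1$ when $\lambda=0$, and $\xi$ is nonincreasing in $\lambda$. If the condition fails, then $\xi>1$ for small $\lambda>0$, and part (ii) applies to a corridor with two links.

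\begin{cor}[\textit{Cost of excluding queues}]\label{cor:ratio}
If $\xi<\infty$, then $\FL\le\max\{1,\xi\}\FD$. On every tree with $M_i<\mu_i$ for all $i$, and for every finite $\xi>1$, the supremum of $\FL/\FD$ over types with index $\xi$ and over demands equals $\xi$.
\end{cor}
\noindent The bound follows from \eqref{eq:main} and $W\le F$. Its tightness is proved in Section \ref{sec:sharp}.

\subsection{Proof of non-existence}
Throughout the rest of Section 4, we shift the clock at each bottleneck by the free-flow time from that bottleneck to the destination. Free-flow times then disappear from the dynamics, and the free-flow cost is a constant $F_0$ determined by the demand. If $b_i(t)$ is the vector of inflows from origin $i$ to bottleneck $i$, then
\begin{align}
a_i=b_i+\sum_{j\in\mathcal B(i)}x_j,\qquad x_i=a_i-\dot n_i.\label{eq:cons}
\end{align}

Let $\mathcal G(i)$ be the set of groups that use link $i$. Let $\mathcal P_i$ be the set of nonnegative vectors $y$ supported on $\mathcal G(i)$ such that $\sum_{g\in\mathcal G(j)}y_g\le\mu_j$ for every link $j$ strictly upstream of $i$. We need the exchange property of polymatroids \citep{Edmonds} in the following form.

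\begin{lem}\label{lem:exchange}
Let $y,z\in\mathcal P_i$ and $\delta=|y|-|z|>0$. There is a vector $\pi\ge0$ with $|\pi|=1$, depending continuously on $(y,z)$, such that $\delta\pi\le y$ and $z+\delta\pi\in\mathcal P_i$.
\end{lem}
\begin{proof}
Raise the coordinates of $z$ one at a time in a fixed order, each as far as possible without exceeding $\max\{y_g,z_g\}$ or leaving $\mathcal P_i$. The result $z'$ is continuous in $(y,z)$. If $z'_g<y_g$, then $g$ belongs to a set $\mathcal G(j)$ whose constraint is tight at $z'$. The maximal tight sets are disjoint, and on each of them the total of $z'$ is at least that of $y$. Outside them, $z'\ge y$. Thus $|z'|\ge|y|$, and $\pi=(z'-z)/|z'-z|$ satisfies $\delta\pi\le z'-z\le y$. Both claims follow.
\end{proof}

The main step replaces each queue $n_i$ by a vector $m_i$ of commuters whose departures are postponed. The two vectors have the same total, but the capacities upstream may force them to have different compositions.

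\begin{lem}\label{lem:replace}
For every traffic state and every $i\in\mathcal N$, there are compactly supported functions $y_i(t)\in\mathcal P_i$ and $m_i(t)\ge0$, with $m_i$ Lipschitz, such that
\begin{align}
&y_i=b_i+\sum_{j\in\mathcal B(i)}y_j-\dot m_i,\qquad |y_i|=|x_i|,\qquad |m_i|=|n_i|,\label{eq:y}\\
&\int(n_{i,g}-m_{i,g})^++\lambda\int(m_{i,g}-n_{i,g})^+\le\int n_{i,g}\qquad\forall g.\label{eq:charge}
\end{align}
\end{lem}
\begin{proof}
We proceed from the leaves to the root. Fix $i$, omit this subscript, and put $z=b+\sum_{j\in\mathcal B(i)}y_j$. By induction, $z(t)\in\mathcal P$ and $|z|=|a|$.

\textit{Case 1: $M<\mu$.} This case includes the leaves. As in \citet{SSA}, we keep the upstream flows and adjust the local inflow. Put $h=|x|-\sum_{j\in\mathcal B(i)}|x_j|$. By \eqref{eq:queue}, $h=|b|$ when the queue is empty, and $\mu-M\le h\le\mu$ otherwise. The functions $B(t)=\int_{-\infty}^t|b|$ and $B^*(t)=\int_{-\infty}^th$ are therefore nondecreasing, and $B-B^*=|n|$.

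Number the local commuters by $\zeta\in(0,B(\infty))$. Let $s(\zeta)$ and $s^*(\zeta)$ be the first times at which $B$ and $B^*$ reach $\zeta$. Let $\pi(\zeta)=b(s(\zeta))/|b(s(\zeta))|$, which is defined for almost every $\zeta$. Set
\begin{align*}
m(t)=\int_{B^*(t)}^{B(t)}\pi(\zeta)\dd\zeta,\qquad
y=z-\dot m=\sum_{j\in\mathcal B(i)}y_j+h\,\pi(B^*).
\end{align*}
Local groups do not appear in the upstream constraints, so $y\in\mathcal P$. The identities \eqref{eq:y} hold by construction.

Commuter $\zeta$ originally waits for $w=|n(s)|/\mu$. On $[s,s^*)$ we have $B^*<\zeta\le B$, so the queue is positive and $\mu-M\le h\le\mu$. Over this interval $B^*$ increases by $|n(s)|=\mu w$. Consequently,
\begin{align}
0\le s^*-(s+w)\le\frac{M}{\mu-M}\,w.\label{eq:extra}
\end{align}
The commuter is counted in $n$ during $[s,s+w)$ and in $m$ during $[s,s^*)$. For a local group $g$ we thus have $m_g\ge n_g$. Integrating \eqref{eq:extra} against $\pi_g(\zeta)$ and using $\lambda M\le\mu-M$ gives $\lambda\int(m_g-n_g)\le\int n_g$. For all other groups $m_g=0$. This proves \eqref{eq:charge}.

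\textit{Case 2: $M\ge\mu$.} Here $\lambda=0$, so \eqref{eq:charge} only requires $m\ge0$. Define the cumulative excess and deficit
\begin{align*}
Z^+(t)=\int_{-\infty}^t(|a|-|x|)^+,\qquad Z^-(t)=\int_{-\infty}^t(|x|-|a|)^+.
\end{align*}
They satisfy $Z^+-Z^-=|n|\ge0$ and have the same final value. For $\zeta$ between zero and this value, let $s^\pm(\zeta)$ be the first time at which $Z^\pm$ reaches $\zeta$. By \eqref{eq:queue}, $|x|=\mu$ wherever $|a|\ne|x|$. Hence $|z(s^+)|>\mu>|z(s^-)|$ for almost every $\zeta$. Apply Lemma \ref{lem:exchange} to the pair $z(s^+),z(s^-)$ to obtain measurable $\delta(\zeta)$ and $\pi(\zeta)$, and set
\begin{align*}
m(t)=\int_{Z^-(t)}^{Z^+(t)}\pi(\zeta)\dd\zeta\ge0,\qquad y=z-\dot m.
\end{align*}
Again \eqref{eq:y} holds, and it remains to show that $y\in\mathcal P$.

At almost every time $t$ with $|a|>|x|$, we have $t=s^+(\zeta)$ for $\zeta=Z^+(t)$, and $y=z-(|z|-\mu)\pi(\zeta)$. Since $|z|-\mu\le\delta(\zeta)$, this gives $0\le y\le z$. At almost every time with $|a|<|x|$, we have $t=s^-(\zeta)$ for $\zeta=Z^-(t)$, and $y=z+(\mu-|z|)\pi(\zeta)$. This gives $0\le y\le z+\delta(\zeta)\pi(\zeta)\in\mathcal P$. At the remaining times $y=z$. In all cases $y\in\mathcal P$.
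\end{proof}

We now prove Theorem \ref{thm:tree}(i). For each link $r\in\mathcal B(0)$, let the groups in $\mathcal G(r)$ arrive at the rates $y_r(t)$. Since $y_r\in\mathcal P_r$ and $|y_r|=|x_r|\le\mu_r$, these rates satisfy \eqref{eq:cap} and preserve the total arrival rate. Subtracting \eqref{eq:cons} from \eqref{eq:y} and summing over the tree yields
\begin{align}
\sum_{r\in\mathcal B(0)}(y_r-x_r)=\sum_{i\in\mathcal N}(\dot n_i-\dot m_i).\label{eq:tele}
\end{align}
The right-hand side has integral zero, so every demand is preserved. We have obtained a queue-free state.

Fix a type, labeled $1$, and put $\tilde c_g=c_g-c_1$. These functions are Lipschitz because $\xi<\infty$. As $|m_i|=|n_i|$, the common term $c_1$ contributes nothing when \eqref{eq:tele} is integrated against the costs. Integration by parts shows that the schedule delay cost increases by
\begin{align*}
\Delta=\sum_i\int\sum_g\dot{\tilde c}_g\,(m_{i,g}-n_{i,g})\dd t.
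\end{align*}
For fixed $i$ and $t$, let $u=(n_i-m_i)^+$ and $v=(m_i-n_i)^+$, so that $|u|=|v|$. The integrand vanishes if $|u|=0$. Otherwise, \eqref{eq:xi} gives
\begin{align*}
\sum_g\dot{\tilde c}_g(v_g-u_g)=\sum_{g,f}\frac{u_gv_f}{|u|}\bigl(\dot{\tilde c}_f-\dot{\tilde c}_g\bigr)\le\xi\sum_g\alpha_g(u_g+\lambda v_g).
\end{align*}
By \eqref{eq:charge}, $\Delta\le\xi W$. Since $F^*=F+\Delta-W$, this proves \eqref{eq:main}.\qed

\subsection{Proof of sharpness}\label{sec:sharp}
The following lemma shows how a queue changes the composition of a saturated flow without changing its total.

\begin{lem}\label{lem:insert}
Suppose that, during a compact interval $I$, a queue-free bottleneck of capacity $\mu$ receives a through stream at a constant rate $r\in(0,\mu)$ and a local stream at the rate $\mu-r$. Let $\varphi\ge0$ be Lipschitz, vanish outside $I$, and satisfy $-(\mu-r)/r\le\dot\varphi\le1-\varepsilon$ for some $\varepsilon>0$. The local stream can be rescheduled within $I$ so that the two streams leave during $I$ at the rates
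\begin{align*}
r-r\dot\varphi(t)\qquad\text{and}\qquad\mu-r+r\dot\varphi(t),
\end{align*}
with total queueing delays $r\int\varphi$ and $(\mu-r)\int\varphi$. Nothing changes outside $I$.
\end{lem}
\begin{proof}
The map $\tau(t)=t-\varphi(t)$ is an increasing bijection of $I$ with $\varepsilon\le\dot\tau\le\mu/r$. Let the local stream reach the bottleneck at time $\tau(t)$ at the rate $\mu/\dot\tau(t)-r$, which is nonnegative and bounded. The total inflow between $\min I$ and $\tau(t)$ is then $\mu(t-\min I)$. Since $\tau(t)\le t$, with equality at both ends, the bottleneck discharges at capacity throughout $I$ and is empty at its end. A commuter who reaches it at $\tau(t)$ leaves at $t$ after waiting for $\varphi(t)$. The through stream therefore leaves at the rate $r\dot\tau$. The total delays follow from $\int\varphi\dot\varphi=0$.
\end{proof}

Assume that $M_j<\mu_j$ for all $j$. Let $i$ attain the minimum in \eqref{eq:xi} and put $r=M_i$, so that $\mu_i-r=\lambda r>0$. For two types $k,l$ and numbers $\rho_k,\rho_l$, define
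\begin{align*}
u_k=\rho_k-c_k,\qquad u_l=\rho_l-c_l,\qquad S=\{t:u_k(t)>u_l(t)^+\}.
\end{align*}
Send type $k$ from each $j\in\mathcal B(i)$ at the rate $\mu_j\one_S$. Send type $l$ from $i$ at the rate $(\mu_i-r\one_S)\one_{\{u_l>0\}}$. Take the totals of these flows as the demand; they are finite for coercive costs. All links downstream of $i$ have capacity above $\mu_i$, so the state is queue-free. It solves [DSO-LP] by Lemma \ref{lem:price}, with
\begin{align*}
p_i=u_l^+,\qquad p_j=(u_k-u_l^+)^+\quad(j\in\mathcal B(i)),
\end{align*}
and all other prices zero. Indeed, apart from free-flow costs, the priced trip costs of the two types are at least $\rho_k$ and $\rho_l$, with equality at the times used, and every priced link is saturated.

If $u_k>u_l>0$ on $I$, we can apply Lemma \ref{lem:insert} at link $i$. Its total outflow is unchanged, so no other queue forms. The new state has cost
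\begin{align}
F=\FL+r\int\dot\varphi(t)\bigl[c_l(t)-c_k(t)-(\alpha_k+\lambda\alpha_l)t\bigr]\dd t,\label{eq:var}
\end{align}
where we used $\int\varphi=-\int t\dot\varphi$.

To prove Theorem \ref{thm:tree}(ii), choose $k,l$ for which the continuous function in brackets is not nonincreasing. This is possible because $\xi>1$. There is then a smooth, compactly supported $\varphi\ge0$ that makes the integral negative. Scale it down to meet the slope bounds of Lemma \ref{lem:insert}, and let $I$ contain its support. Finally, choose $\rho_l$ and then $\rho_k$ so large that $u_k>u_l>0$ on $I$. Then $F<\FL$.\qed

To prove tightness in Corollary \ref{cor:ratio}, fix $\xi>1$ and $L>0$. Put $H=\xi(1+\lambda)$, $t_0=\lambda L/(1+\lambda)$ and $I=[0,L]$. Take $\alpha_k=\alpha_l=1$ and
\begin{align*}
c_k(t)=H(t_0-t)^++4HL\,\one_{\{t\notin I\}},\qquad c_l(t)=H(t-t_0)^++4HL\,\one_{\{t\notin I\}}.
\end{align*}
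These types have index $\xi$, since $c_l-c_k=H(t-t_0)$. With $\rho_l=HL$ and $\rho_k=3HL$, we have $S=\{u_l>0\}=I$. The construction above therefore applies and gives
\begin{align*}
\FL=F_0+\tfrac12rHt_0^2+\tfrac12\lambda rH(L-t_0)^2=F_0+\tfrac12rHLt_0.
\end{align*}
For $\varphi=(1-\varepsilon)(\min\{t,\lambda(L-t)\})^+$, we have $\int\varphi=(1-\varepsilon)Lt_0/2$. Equation \eqref{eq:var} becomes
\begin{align*}
F=F_0+\tfrac12rLt_0\bigl[(1-\varepsilon)(1+\lambda)+\varepsilon H\bigr].
\end{align*}
The cost $F_0$ is proportional to $L$, and the other terms are proportional to $L^2$. Hence $\FL/F\to\xi$ as $L\to\infty$ and $\varepsilon\to0$.\qed

\section{With route choice, any difference in the valuation of arrival times can require queues}
\subsection{Characterization theorem}
We return to general acyclic networks. The trip cost \eqref{eq:trip} equals $G_k(t)-\alpha_ks$, where
\begin{align}
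G_k(t)=c_k(t)+\alpha_kt.
\end{align}
Thus $G_k$ is the cost of the arrival time when the departure time is held fixed.

\begin{thm}[\textit{Networks with route choice}]\label{thm:net}
Let every $c_k$ be convex and coercive. The following are equivalent.
\begin{enumerate}
\item[(a)] $\FD=\FL$ for every acyclic single-destination network and every demand.
\item[(b)] There are a nondecreasing function $G$ and constants $\nu_k$ with $G_k=G+\nu_k$ for all $k$.
\end{enumerate}
If (b) holds and $\eta\ge0$ is the infimum of the slope of $G$, every traffic state satisfies
\begin{align}
F\ge\FL+\eta\sum_e\int|n_e(t)|\dd t.\label{eq:net}
\end{align}
In particular, no optimal solution to [DSO] has a queue if $\eta>0$.
\end{thm}

For the costs \eqref{eq:abg}, condition (b) requires all types to share the preferred arrival time, the value $\alpha_k+\gamma_k$, and the value $\alpha_k-\beta_k\ge0$. With a common value of time, the commuters must be identical. By Corollary \ref{cor:lp}, all trees tolerate a fixed positive amount of heterogeneity. No such tolerance exists across networks with route choice.

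Under (b), [DSO-LP] is a single-commodity problem, so the sufficiency of (b) is a variant of the results of \citet{FS} and \citet{FO}. We prove it because their statements do not directly cover our model. The new part of the theorem is the necessity of (b).

\subsection{Proof of necessity}
Suppose first that some $G_k$ is not nondecreasing. Choose a smooth, compactly supported $\varphi\ge0$ with $|\dot\varphi|\le1$ and $\int\varphi\dot G_k<0$. Consider a link of capacity $2$ followed by two parallel links of capacities $1$ and $2$, all with zero free-flow time. Let $\rho$ exceed $c_k$ on the support of $\varphi$. Send type $k$ at rate $2$ during $\{c_k<\rho\}$, split equally between the routes. The price $(\rho-c_k)^+$ on the first link shows that this state solves [DSO-LP] for the resulting demand.

Now send $1+\dot\varphi$ to the narrow link and $1-\dot\varphi$ to the wide one. The narrow link has queue $\varphi$ and still discharges at rate $1$. The cost changes by $\int(\alpha_k\varphi-c_k\dot\varphi)=\int\varphi\dot G_k<0$, so (a) fails.

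Suppose next that $G_k-G_l$ is not constant for some $k,l$. We construct a network in which one queue lets local commuters at many downstream links travel earlier.

\textit{Step 1: the network.} Choose $t_0<t_1$ and $\gamma_0>0$ such that
\begin{itemize}
\item $\Gamma=(G_k-G_l)(t_1)-(G_k-G_l)(t_0)\ne0$;
\item both $c_k$ and $c_l$ are at least as large at $t_1$ as at $t_0$;
\item both have slope at least $\gamma_0$ on $[t_1-1,\infty)$.
\end{itemize}
To do so, take two points at which $G_k-G_l$ differs. By convexity and coercivity, the last two properties hold for both points when $t_1$ is large, and one of the two points gives $\Gamma\ne0$. Exchanging the types if necessary, assume $\Gamma>0$. Put $D=t_1-t_0$. Let $K$ be a Lipschitz constant of $c_k-c_l$ on $[t_0-1,t_0+1]$, and choose an integer $N\ge2$ with
\begin{align}
(N-1)\gamma_0>\alpha_k+\alpha_l+K.\label{eq:N}
\end{align}

The network consists of the line
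\begin{align*}
o\to z_N\to v_N\to z_{N-1}\to v_{N-1}\to\cdots\to z_2\to v_2\to z_1\to0
\end{align*}
and an \textit{exit} $v_j\to0$ for each $j=2,\dots,N$. The link leaving $o$ has capacity $1$, and all others have capacity $2$. The exits have free-flow time $D$, and all other links have free-flow time zero. We call the link leaving $z_j$ \textit{main link} $j$.

\textit{Step 2: a solution to} [DSO-LP]. For $\sigma\in\{k,l\}$, the cost of taking an exit at time $t$ is $E^\sigma(t)=\alpha_\sigma D+c_\sigma(t+D)$. Put $\rho=E^l(t_0)+\Gamma/N$, and define recursively
\begin{align*}
V_1^\sigma=c_\sigma,\qquad V_j^\sigma=\min\{U_{j-1}^\sigma,E^\sigma\}\quad(j\ge2),\qquad
p_j=(\rho-V_j^l)^+,\qquad U_j^\sigma=p_j+V_j^\sigma.
\end{align*}
Charge $p_j$ on main link $j$. Then $U_j^\sigma(t)$ is the least priced cost of a trip that leaves $z_j$ at time $t$. Choose $\rho_o>U_N^k(t_0)$ and charge $p_o=(\rho_o-U_N^k)^+$ on the first link. These prices are continuous, and they have compact support by coercivity.

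Send type $k$ from $o$ at rate $1$ whenever $p_o>0$. Whenever $p_j>0$, add type $l$ at $z_j$ so as to bring the flow on main link $j$ up to $2$. At $v_j$, type $\sigma$ takes the exit if $E^\sigma<U_{j-1}^\sigma$ and otherwise stays on the line. Take the totals of these flows as the demand. No capacity is exceeded, and every priced link is saturated. Moreover, $U_j^l\ge\rho$ and $p_o+U_N^k\ge\rho_o$, with equality at the departure times used. By Lemma \ref{lem:price}, this state solves [DSO-LP].

\textit{Step 3: the flows near $t_0$.} At $t_0$ we have $c_k-c_l=E^k-E^l-\Gamma$ and $p_1=\rho-c_l>0$. We claim that, at $t_0$,
\begin{align}
p_j>0,\qquad U_j^l=E^l+\frac{\Gamma}{N},\qquad U_j^k=E^k-\Gamma+\frac{j\Gamma}{N}\qquad(j=1,\dots,N).
\end{align}
The preceding identities give the case $j=1$. If the claim holds for $j-1<N$, then $U_{j-1}^l>E^l$ and $U_{j-1}^k<E^k$. Hence $V_j^l=E^l$, $V_j^k=U_{j-1}^k$ and $p_j=\Gamma/N$, which proves the claim for $j$.

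By continuity, these strict inequalities and the positivity of all the prices persist on a compact interval $I\subset[t_0-1,t_0+1]$ around $t_0$. During $I$, type $k$ travels the whole line at rate $1$. Type $l$ enters at each $z_j$ at rate $1$ and uses main link $j$, followed by the exit at $v_j$ if $j\ge2$.

\textit{Step 4: a cheaper state.} Take a smooth nonzero $\varphi\ge0$, supported in $I$, with $|\dot\varphi|\le1/2$. Apply Lemma \ref{lem:insert} at main link $N$, so that type $k$ leaves it at the rate $1-\dot\varphi$. At each $z_j$ with $j<N$, change the departure rate during $I$ to $1+\dot\varphi$. All commuters keep their routes. Demands are preserved, every main link still carries flow $2$ during $I$, and no other queue forms. The cost changes by
\begin{align*}
&(\alpha_k+\alpha_l)\int\varphi+\int\dot\varphi\,\bigl[(N-1)E^l+c_l-c_k\bigr]\\
&\qquad=\int\varphi(t)\bigl[\alpha_k+\alpha_l+\dot c_k(t)-\dot c_l(t)-(N-1)\dot c_l(t+D)\bigr]\dd t.
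\end{align*}
This is negative by \eqref{eq:N}, so (a) fails.\qed

\subsection{Proof of sufficiency}
Assume (b). We take nearly optimal prices for [DSO-LP] and rearrange the associated node potentials so that they also bound the cost of states with queues. Discard groups with zero demand, and let $Q=\sum_gQ_g$, which we may assume to be positive.

\textit{Step 1: prices.} For each $\varepsilon\in(0,1)$, we claim that there are continuous, compactly supported prices $p_e\ge0$ and numbers $\rho_g$ with
\begin{align}
C^p_{g,R}(t)\ge\rho_g\quad\forall g,R,t,\qquad\sum_g\rho_gQ_g-\sum_e\mu_e\int p_e\ge\FL-\varepsilon.\label{eq:dual}
\end{align}
We use the minimax theorem of \citet{Fan}: if $X$ is a compact convex subset of a Hausdorff topological vector space, $Y$ is convex, and a real function on $X\times Y$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_y=\sup_y\min_x$.

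Fix $T>0$. Let $X$ consist of the families of nonnegative measures $q_{g,R}$ on $[-T,T]$ with total mass $Q_g$ for each $g$, with the weak* topology. Let $Y$ consist of the continuous, compactly supported nonnegative prices. Apply the theorem to $\sum_{g,R}\int C^p_{g,R}\dd q_{g,R}-\sum_e\mu_e\int p_e$. The supremum over $p$ is infinite unless $q$ satisfies \eqref{eq:cap} as an inequality between measures. In that case $q$ has bounded densities, and the supremum is its cost, which is at least $\FL$. This gives \eqref{eq:dual} for $|t|\le T$, with $\rho_g=\min_{R,|t|\le T}C^p_{g,R}(t)$.

To cover all $t$, put $\bar\rho=\max_g\rho_g$ and $L=2Q/\min_e\mu_e$, and suppose that $T\ge L$. Let $\bar C$ bound all the functions $c_g+\alpha_gd_R$ on $[0,L]$. The second inequality in \eqref{eq:dual} gives $\sum_e\mu_e\int p_e\le Q\bar\rho+1$. Averaging the first over $[0,L]$ then gives $\bar\rho\le\bar C+(Q\bar\rho+1)/(2Q)$, that is, $\bar\rho\le2\bar C+1/Q$. This bound is independent of $T$. By coercivity, we can choose $T$ so that every $c_g$ exceeds it outside $[-T,T]$. The claim follows.

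\textit{Step 2: monotone potentials.} Fix a real number $\theta<\eta$. Each $c_g$ decreases somewhere, so $\eta<\alpha_g$. In reverse topological order, define
\begin{align*}
V_0(s)=G(s)-\theta s,\qquad V_i(s)=\min_{e=(i,j)}\bigl\{\theta d_e+p_e(s+d_e)+V_j(s+d_e)\bigr\}.
\end{align*}
These functions are continuous and tend to $\pm\infty$ as $s\to\pm\infty$, and $V_0$ is strictly increasing. For a group $g$ at origin $i$, the first inequality in \eqref{eq:dual} reads
\begin{align}
V_i(s)\ge\rho_g-\nu_g+(\alpha_g-\theta)s.\label{eq:origin}
\end{align}

For a continuous function $V$ with these limits, define its nondecreasing rearrangement $V^\#$ by
\begin{align*}
T_V(y)=\int\bigl(\one_{\{V(s)\le y\}}-\one_{\{s\le0\}}\bigr)\dd s,\qquad V^\#(s)=\min\{y:T_V(y)\ge s\}.
\end{align*}
The function $T_V$ is finite, nondecreasing and right-continuous, with limits $\pm\infty$. Hence $V^\#(s)\le y$ exactly when $s\le T_V(y)$. Rearrangement preserves order, commutes with translations of the argument and of the value, and leaves strictly increasing functions unchanged. It also has the classical contraction property \citep[cf.][Chapter 3]{LL}:
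\begin{align}
\int(U-V)^+=\int\operatorname{meas}\{V\le y<U\}\dd y\ge\int\bigl(T_V(y)-T_U(y)\bigr)^+\dd y=\int(U^\#-V^\#)^+.\label{eq:contr}
\end{align}
In particular, $V_0^\#=V_0$, and \eqref{eq:origin} holds for $V_i^\#$. For $e=(i,j)$, put
\begin{align*}
p_e^\#(t)=\bigl(V_i^\#(t-d_e)-\theta d_e-V_j^\#(t)\bigr)^+.
\end{align*}
The same expression without rearrangement is at most $p_e(t)$, by the definition of $V_i$. Therefore \eqref{eq:contr} gives $\int p_e^\#\le\int p_e$.

\textit{Step 3: states with queues.} Consider any traffic state. A commuter who enters link $e=(i,j)$ at time $s$ leaves it at a time $t\ge s+d_e$. By monotonicity,
\begin{align*}
V_i^\#(s)\le V_i^\#(t-d_e)\le\theta d_e+p_e^\#(t)+V_j^\#(t).
\end{align*}
Now let a commuter of group $g$ depart at $s$, leave the links $e$ of route $R$ at times $t_e$, and arrive at $t$. The total queueing delay is $w=t-s-d_R$. Summing the last inequality along $R$ and using \eqref{eq:origin}, we obtain
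\begin{align*}
G_g(t)-\alpha_gs\ge\rho_g+\theta w-\sum_{e\in R}p_e^\#(t_e).
\end{align*}
Integrate over all commuters. Since $|x_e|\le\mu_e$, it follows from \eqref{eq:dual} that
\begin{align*}
F\ge\sum_g\rho_gQ_g-\sum_e\mu_e\int p_e^\#+\theta\sum_e\int|n_e|\ge\FL-\varepsilon+\theta\sum_e\int|n_e|.
\end{align*}
Letting $\varepsilon\to0$ and $\theta\to\eta$ proves \eqref{eq:net}, and hence (a).\qed

\section{Concluding remarks}
We have answered the question of \citet{SSA} on heterogeneous commuters and multiple routes. In a tree with any capacities, queues are absent from the optimum when $\xi<1$, and excluding them never costs more than a factor $\max\{1,\xi\}$. Both the threshold and the factor are exact when every link is wider than its feeders combined. With route choice and convex schedule delay costs, the queue-free LP gives the optimal cost in all acyclic single-destination networks exactly when all commuters share one nondecreasing function $c_k(t)+\alpha_kt$, up to constants.

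Two points remain open. For an individual tree in which $M_i\ge\mu_i$ at some link, the condition $\xi\le1$ is sufficient, but we have not determined the exact threshold. Also, when $\FD<\FL$, our results show that every nearly optimal state has a queue, but they do not show that the infimum is attained. Describing the best queueing patterns in this case, and the tolls that would support them, is a natural next step.

\end{document}
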